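# A Short Proof of the Corrected Unbiasedness Conditions for Receding Horizon Fault Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the unbiasedness theorem of Wan, Keviczky, Verhaegen and Gustafsson for receding horizon fault estimation, after correcting its statement. We keep their assumption that the first nonzero fault Markov parameter, of index $\tau$, has full column rank. Transmission zeros are understood as the invariant zeros of the observable part of the fault subsystem. If there are none, the estimate is unbiased for every horizon $L\ge\mu+\tau$, where $\mu$ is a rank index not exceeding the system order. The converse holds provided that the origin is not a transmission zero. For bounded faults and initial states, and for generalized inverses satisfying a growth condition met by the Moore–Penrose inverse, the estimate is asymptotically unbiased if and only if all transmission zeros are stable. The index $\mu$, the proviso at the origin and the growth condition are absent from the original statement, which fails without each of them. The proof studies the time shift on the space of faults that can be hidden from the output. It needs no inverse system and no decomposition of the state space.

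## 1 Introduction

A receding horizon (RH) fault estimator fits an initial state and a fault sequence to a window of residuals by least squares (LS). The fit need not be unique, so it is not evident that the estimate of the most recent fault is unbiased. The main theorem of Wan, Keviczky, Verhaegen and Gustafsson [13, Theorem 1] relates this question to the transmission zeros of the fault subsystem, and their data-driven designs build on it.

Earlier analyses of such questions fall into two categories. The first works in the state space. It includes the input observability conditions of Hou and Patton [5], the delayed reconstruction of Kirtikar et al. [6], and the deadbeat reconstruction of Ansari and Bernstein [1]. The proof in [13] belongs here. It adapts two lemmas from [6] and [12], forms the inverse dynamics, and examines the invariant zeros one at a time, separating unobservable modes from transmission zeros. The closest recent work is by Breukelman et al. [3], who study an autoregressive estimator for minimal systems. They prove exact recovery when all zeros lie at the origin and convergence when all zeros are stable, together with the converses. Their argument uses an inverse system, an invariant subspace of it, and a block triangularization of the error dynamics.

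The second category works with sets of trajectories. In the behavioral observer theory of Valcher and Willems [10, 11], observability, reconstructibility and detectability depend on whether the trajectories compatible with zero measurements vanish, die out in finite time, or decay. This theory uses polynomial matrix representations, and it concerns observers rather than the LS estimator on a finite window.

The theorem in [13] has two drawbacks. Its proof rests on outside lemmas and follows only single exponential modes. Moreover, its statement is not correct as printed:

1. The horizon bound given by the observability index can be too short.
2. A transmission zero at the origin need not bias the last fault estimate.
3. Stable zeros do not ensure asymptotic unbiasedness for arbitrary generalized inverses.

Motivated by these drawbacks, this paper proves both parts of the theorem, in both directions, with these three points repaired. We take the trajectory viewpoint from [10, 11], but need none of its polynomial algebra. Two facts suffice: a sufficiently long zero-output trajectory can be continued forever, and the transmission zeros are the eigenvalues of the shift on the resulting fault sequences. Both have classical antecedents, which are credited in Appendix A. The contribution is the short route from them to the theorem, together with the corrections.

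Section 2 fixes the model and the notion of zero. Section 3 defines the estimator and states the theorem. Section 4 shows by examples that each correction is needed. The complete proof occupies Appendices A and B.

## 2 Preliminaries and problem formulation

### 2.1 Notations

We write $\mathcal N(X)$ for the null space of a matrix $X$, $X^{(1)}$ for any real matrix with $XX^{(1)}X=X$, and $X^\dagger$ for the Moore–Penrose inverse. The norm $\|\cdot\|$ is Euclidean or the induced norm. A number $\lambda\in\mathbb C$ is stable if $|\lambda|<1$, and $0^0=1$.

### 2.2 Problem formulation

As in [13], the plant is given in predictor form,

$$
\begin{aligned}
x(k+1)&=\Phi x(k)+\tilde Bu(k)+\tilde Ef(k)+Ky(k),\\
y(k)&=Cx(k)+Du(k)+Gf(k)+e(k).
\end{aligned}\tag{1}
$$

The input $u$ and output $y$ are known. The state $x(k)\in\mathbb R^n$, $n\ge1$, and the fault $f(k)\in\mathbb R^{n_f}$ are unknown. The innovation $e$ has zero mean and covariance $\Sigma_e>0$.

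The fault subsystem $(\Phi,\tilde E,C,G)$ has Markov parameters $H_0=G$ and $H_i=C\Phi^{i-1}\tilde E$ for $i\geq1$. We set $H_i=0$ for $i<0$. Our only assumption on this subsystem is Assumption 2 of [13].

**Assumption 1.** For some $\tau\ge0$, $H_i=0$ for all $i<\tau$ and $\operatorname{rank}H_\tau=n_f$.

Define

$$
\mathcal O_L=\begin{bmatrix}C\\ C\Phi\\ \vdots\\ C\Phi^{L-1}\end{bmatrix},\qquad
\mathbf H_\tau=\begin{bmatrix}H_0\\ H_1\\ \vdots\\ H_\tau\end{bmatrix}.
$$

The observability index $\nu$ is the least $j\ge1$ with $\operatorname{rank}\mathcal O_{j+1}=\operatorname{rank}\mathcal O_j$.

### 2.3 Transmission zeros

Let $\mathcal U\subseteq\mathbb C^n$ be the unobservable subspace of $(\Phi,C)$.

**Definition 1.** A number $\lambda\in\mathbb C$ is a *transmission zero* of $(\Phi,\tilde E,\mathcal O_{\tau+1},\mathbf H_\tau)$ if there are complex vectors $x$ and $g\ne0$ such that

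$$
\Phi x+\tilde Eg-\lambda x\in\mathcal U,\qquad \mathcal O_{\tau+1}x+\mathbf H_\tau g=0.\tag{2}
$$

These are the invariant zeros of the observable part. The definition makes precise the convention of [13, Lemma 2], where the invariant zeros are divided into unobservable modes and transmission zeros. For a minimal realization it gives the usual zeros of the transfer matrix.

## 3 Predictor-based receding horizon fault estimation

Take a window $[k_0,k]$ of length $L>\tau$, and put $N=L-\tau$. Subtracting the response of (1) to the known signals $u$ and $y$ from the stacked outputs leaves the residual

$$
\mathbf r_{k,L}=\Psi_L\theta+\mathbf e_{k,L},\qquad
\Psi_L=\begin{bmatrix}\mathcal O_L&\mathbf T_L\end{bmatrix},\qquad
\theta=\big(x(k_0),f(k_0),\dots,f(k-\tau)\big).\tag{3}
$$

Here $\mathbf e_{k,L}$ stacks the innovations, and $\mathbf T_L$ has blocks $H_{i-j}$ for $0\le i<L$ and $0\le j<N$. With $W_L=I_L\otimes\Sigma_e^{-1}$ and $M_L=\Psi_L^{\mathrm T}W_L\Psi_L$, the LS estimator of [13] is

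$$
\hat\theta=M_L^{(1)}\Psi_L^{\mathrm T}W_L\,\mathbf r_{k,L}.\tag{4}
$$

Its last block is the fault estimate $\hat f(k-\tau)$. Taking expectations gives

$$
\mathrm E\,\hat\theta-\theta=-\Pi_L\theta,\qquad \Pi_L=I-M_L^{(1)}M_L.\tag{5}
$$

If $\theta$ is random, it is replaced here by its mean. Since $M_L\Pi_L=0$ and $\Pi_L$ fixes every vector of $\mathcal N(M_L)=\mathcal N(\Psi_L)$, the matrix $\Pi_L$ is a projector onto $\mathcal N(\Psi_L)$.

Denote the first and last blocks of $-\Pi_L\theta$ by $\xi_L$ and $b_L$. They are the biases of the initial-state estimate and of $\hat f(k-\tau)$. We use the following terms.

- An estimate is *unbiased* if its bias vanishes for every $\theta$.
- The estimate $\hat f(k-\tau)$ is *asymptotically unbiased* if $b_L\to0$ as $L\to\infty$ whenever the entries of $\theta$ are bounded independently of $L$.
- A choice of the inverses $M_L^{(1)}$ is *admissible* if $\|\Pi_L\|$ grows at most polynomially in $L$. The choice $M_L^\dagger$ is admissible, because $\Pi_L$ is then an orthogonal projector.

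Finally, we apply the rule that defines $\nu$ to $\Psi_L$ in place of $\mathcal O_L$:

$$
\mu=\min\{\,j\ge1:\ \dim\mathcal N(\Psi_{j+\tau+1})=\dim\mathcal N(\Psi_{j+\tau})\,\}.\tag{6}
$$

**Theorem 1.** *Let Assumption 1 hold, and let transmission zeros be those of Definition 1. Then $\mu\le n$, and the following statements hold.*

*(i) For any generalized inverses, $\hat f(k-\tau)$ is unbiased for all $L\ge\mu+\tau$ if there are no transmission zeros. The converse holds provided that the origin is not a transmission zero.*

*(ii) For admissible generalized inverses, $\hat f(k-\tau)$ is asymptotically unbiased if and only if all transmission zeros are stable. Necessity holds for any generalized inverses. If all transmission zeros are stable, there are constants $c>0$ and $0<\rho<1$ such that, for any generalized inverses and any $\theta$,*

$$
\|b_L\|\le c\rho^L\|\xi_L\|,\qquad L\ge\mu+\tau.\tag{7}
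$$

*(iii) For any generalized inverses, and with no proviso at the origin:*

- *the estimates of $f(k_0),\dots,f(k-\tau)$ are all unbiased for all $L\ge\mu+\tau$ if and only if there are no transmission zeros;*
- *$\hat f(k-\tau)$ is unbiased for all $L>n+\tau$ if and only if there are no nonzero transmission zeros.*

Appendix B contains the proof.

Parts (i) and (ii) correspond to the two parts of [13, Theorem 1]. That theorem has $\nu$ in place of $\mu$, makes no exception at the origin, and does not restrict the generalized inverse. Part (iii) settles the case excluded in (i). The special role of the origin was noted for other estimators in [3].

**Remark 1.** The proof shows that a nonzero transmission zero biases $\hat f(k-\tau)$ at every horizon. Hence part (i) of [13, Theorem 1] holds as printed whenever $\mu\le\nu$ and the origin is not a transmission zero.

**Remark 2.** With a suitable inverse, no bound on the fault is needed in (ii). By Lemma 1, an element of $\mathcal N(\Psi_L)$ is determined by its initial state. Let $\Pi\theta$ be the element whose initial state is nearest to $x(k_0)$. Then $\Pi$ is a projector onto $\mathcal N(M_L)$, and $M_L^{(1)}=(I-\Pi)M_L^\dagger$ is a generalized inverse with $\Pi_L=\Pi$. If all transmission zeros are stable, (7) gives $\|b_L\|\le c\rho^L\|x(k_0)\|$ for arbitrary faults.

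## 4 Examples

Each example is a stable plant without process noise. Its Kalman gain is therefore $K=0$, and the plant assumptions of [13] hold. We write $r_i$ for the noise-free residual at time $k_0+i$.

**Example 1 (the index $\nu$ is too small).** Let $n=2m$ and $x_i=(s_i,\dots,s_{i+n-1})$, where $s_{i+n}=\tfrac12s_{i+n-1}$. Take two sensors, the second of them faulty:

$$
r_i=(s_i,\ s_{i+m}+f_i).
$$

Then $\tau=0$ and $\nu=m$. The first sensor alone observes the state, so there are no invariant zeros.

Choose $x_0=(0,\dots,0,1)$ and $f_i=-s_{i+m}$. Then $r_0=\dots=r_{n-2}=0$, while $f_i\ne0$ for $i\ge m-1$. For every $L$ with $\nu\le L\le2\nu-1$, this gives a vector in $\mathcal N(\Psi_L)$ with nonzero last block. By (5), $\hat f(k)$ is biased at all these horizons. Theorem 1 then forces $\mu=n$, so the bound $\mu\le n$ is attained.

**Example 2 (a zero at the origin).** Consider the actuator fault

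$$
\Phi=\begin{bmatrix}0&1\\ 1/4&0\end{bmatrix},\qquad
\tilde E=\begin{bmatrix}0\\1\end{bmatrix},\qquad
C=\begin{bmatrix}0&1\end{bmatrix},\qquad G=0.
$$

This is a minimal realization of $z/(z^2-\tfrac14)$, with $\tau=1$, $\nu=2$ and a transmission zero at the origin. Since $f_i=r_{i+1}-\tfrac14r_{i-1}$ for $i\ge1$, the last block of every vector in $\mathcal N(\Psi_L)$ vanishes for $L\ge3$. Thus $\hat f(k-1)$ is unbiased for all $L\ge\nu+\tau$, despite the zero.

The proviso is still needed when $\nu$ is replaced by $\mu$. Append a stable, observable, fault-free subsystem of order three with its own scalar sensor. The zero and the unbiasedness for $L\ge3$ are unchanged, and now $\mu+\tau=3$.

**Example 3 (the generalized inverse matters).** Let $\Phi=\tfrac12$, $\tilde E=0$ and $C=G=1$, so that $r_i=2^{-i}x_0+f_i$. The only transmission zero is $\tfrac12$, and $\mathcal N(\Psi_L)$ is spanned by

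$$
(1,-1,-\tfrac12,\dots,-2^{1-L}).
$$

The last entry is nonzero, so the first $L$ columns of $\Psi_L$ are independent. Hence $M_L$ has rank $L$, and its leading $L\times L$ block $M'$ is invertible. The generalized inverse $\operatorname{diag}\big((M')^{-1},0\big)$ returns $\hat f(k)=0$ for all data and all $L$. This estimate is not asymptotically unbiased, although the zero is stable.

The same example shows that Definition 1 cannot be replaced by the zeros of the transfer function. That function equals $1$, yet the estimate is biased at every horizon for every generalized inverse.

## 5 Conclusions

Under Assumption 1 and for $L\ge\mu+\tau$, the bias of the RH fault estimate is a sample of a fault that can be hidden from the output forever. Such faults form a finite-dimensional space, on which the shift has the transmission zeros as its eigenvalues. The conditions of Theorem 1 express that this space is trivial, that the shift is nilpotent, or that the shift is stable. The examples show that the theorem of [13] needs a corrected horizon, an exception at the origin, and a restriction on the generalized inverse.

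## References

[1] A. Ansari and D. S. Bernstein. Deadbeat unknown-input state estimation and input reconstruction for linear discrete-time systems. *Automatica*, 103:11–19, 2019.

[2] M. Bisiacco, M. E. Valcher, and J. C. Willems. A behavioral approach to estimation and dead-beat observer design with applications to state-space models. *IEEE Transactions on Automatic Control*, 51(11), 2006.

[3] E. Breukelman, T. Shinohara, J. Lee, and H. Sandberg. Data-driven unknown input reconstruction for MIMO systems with convergence guarantees. arXiv:2604.08018, 2026.

[4] M. Darouach. Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs. arXiv:2611.27296, 2026.

[5] M. Hou and R. J. Patton. Input observability and input reconstruction. *Automatica*, 34(6):789–794, 1998.

[6] S. Kirtikar, H. Palanthandalam-Madapusi, E. Zattoni, and D. S. Bernstein. $l$-delay input and initial-state reconstruction for discrete-time linear systems. *Circuits, Systems, and Signal Processing*, 30:233–262, 2011.

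[7] A. G. J. MacFarlane and N. Karcanias. Poles and zeros of linear multivariable systems: A survey of the algebraic, geometric and complex-variable theory. *International Journal of Control*, 24(1):33–74, 1976.

[8] B. P. Molinari. A strong controllability and observability in linear multivariable control. *IEEE Transactions on Automatic Control*, 21(5):761–764, 1976.

[9] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

[10] M. E. Valcher and J. C. Willems. Dead beat observer synthesis. *Systems & Control Letters*, 37:285–292, 1999.

[11] M. E. Valcher and J. C. Willems. Observer synthesis in the behavioral approach. *IEEE Transactions on Automatic Control*, 44(12), 1999.

[12] Y. Wan, T. Keviczky, and M. Verhaegen. Moving horizon least-squares input estimation for linear discrete-time stochastic systems. In *Proceedings of the 19th IFAC World Congress*, 2014.

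[13] Y. Wan, T. Keviczky, M. Verhaegen, and F. Gustafsson. Data-driven robust receding horizon fault estimation. arXiv:1502.07926, 2015. All statements about [13] refer to this version.

## Appendix A. Lemmas for Theorem 1

We work over $\mathbb C$. A *run* of length $N\le\infty$ consists of an initial state $x_0$ and faults $f_i$, $0\le i<N$. It generates

$$
x_{i+1}=\Phi x_i+\tilde Ef_i,\qquad z_i=\mathcal O_{\tau+1}x_i+\mathbf H_\tau f_i.\tag{A.1}
$$

Call the run *silent* if all its $z_i$ vanish, and let $\mathcal Z_N$ be the space of silent runs of length $N$. By Assumption 1, $z_i$ stacks the noise-free residuals $r_i,\dots,r_{i+\tau}$. Therefore

$$
\mathcal Z_N=\mathcal N(\Psi_{N+\tau})\qquad\text{for finite }N\ge1.
$$

**Lemma 1.** *A silent run of a given length is determined by its initial state. Moreover $\mu\le n$, and every silent run of finite length $N\ge\mu$ extends to an infinite silent run.*

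*Proof.* As $\mathbf H_\tau$ is injective, the equation $z_i=0$ determines $f_i$ from $x_i$. This proves the first claim.

It follows that truncation $\mathcal Z_{N+1}\to\mathcal Z_N$ is injective, so $n\ge\dim\mathcal Z_1\ge\dim\mathcal Z_2\ge\cdots$. Thus $\mu$ exists, and $\mu\le\dim\mathcal Z_1+1$. This gives $\mu\le n$ unless $\dim\mathcal Z_1=n$. In that case every state admits a silent step, and $\mu=1$.

By (6), truncation $\mathcal Z_{\mu+1}\to\mathcal Z_\mu$ is onto. A silent run of length $N\ge\mu$ can therefore be prolonged by one step, by prolonging its last $\mu$ steps. Repeat indefinitely. ∎

Let $\mathcal F$ be the space of fault sequences $(f_0,f_1,\dots)$ of infinite silent runs, and let $S(f_0,f_1,\dots)=(f_1,f_2,\dots)$. Lemma 1 gives $\dim\mathcal F\le n$. Restarting a silent run at $x_1$ shows that $S$ maps $\mathcal F$ into itself.

**Lemma 2.** *The eigenvalues of $S$ on $\mathcal F$ are exactly the transmission zeros.*

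*Proof.* An eigenvector for $\lambda$ is an element of $\mathcal F$ of the form $f_i=\lambda^ig$ with $g\ne0$. For this fault and any $x_0$, the sequence $x_{i+1}-\lambda x_i$ obeys the fault-free state equation, because $f_{i+1}-\lambda f_i=0$. Hence

$$
z_{i+1}-\lambda z_i=\mathcal O_{\tau+1}\Phi^i(x_1-\lambda x_0),\qquad i\ge0.
$$

The run is therefore silent if and only if $z_0=0$ and $x_1-\lambda x_0\in\mathcal U$. These are the two conditions in (2), with $x=x_0$. ∎

Lemma 1 is a form of the stabilization argument for the weakly unobservable subspace; see [8], [9, Chapter 7] and, for a recent use, [4]. Lemma 2 expresses the transmission-blocking property of zeros [7] in the trajectory language of [2, 10, 11]. Unobservable modes need no separate treatment, because they contribute only the zero sequence to $\mathcal F$.

## Appendix B. Proof of Theorem 1

The bound $\mu\le n$ is in Lemma 1. As in [13], we start from the fact that the bias lies in $\mathcal N(\Psi_L)$. More precisely, by (5) it equals $-\Pi_L\theta$, where $\Pi_L$ is a projector onto $\mathcal Z_N$ and $N=L-\tau$.

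*Necessity.* Let $\lambda$ be a transmission zero. Lemma 2 gives an infinite silent run with $f_i=\lambda^ig$ and $g\neq 0$. Its truncation $\theta_L$ lies in $\mathcal Z_N$, so it produces the bias $-\theta_L$. The estimates of $f(k_0)$ and $f(k-\tau)$ thus have biases $-g$ and $-\lambda^{N-1}g$, for every $L>\tau$. This proves necessity in (i) and (iii).

If $|\lambda|\ge1$, the entries of $\lambda^{1-N}\theta_L$ are bounded independently of $L$, and these vectors produce $b_L=-g$ for every $L$. This proves necessity in (ii). Since $\Pi_L$ is real, taking real or imaginary parts gives real counterexamples in each case.

*Sufficiency.* Let $L\ge\mu+\tau$. By Lemma 1, the bias $-\Pi_L\theta$ extends to an infinite silent run. Its initial state is $\xi_L$, and its fault sequence $h\in\mathcal F$ is the image of $\xi_L$ under a linear map that does not depend on $L$. Hence

$$
b_L=h_{N-1}=(S^{N-1}h)_0.\tag{B.1}
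$$

Lemma 2 now gives the three conclusions.

1. If there are no transmission zeros, then $S$ has no eigenvalue, so $\mathcal F=\{0\}$. Thus $h=0$, and every fault estimate in the window is unbiased. This proves sufficiency in (i) and in the first claim of (iii).

2. If there are no nonzero transmission zeros, then $S^n=0$. By (B.1), $b_L=0$ for $L>n+\tau$. This completes (iii).

3. If all transmission zeros are stable, choose $\rho<1$ larger than the spectral radius of $S$. Then $S^j=O(\rho^j)$ on the finite-dimensional space $\mathcal F$, and (B.1) gives (7). For admissible inverses and bounded entries of $\theta$, the quantity $\|\xi_L\|\le\|\Pi_L\|\,\|\theta\|$ grows at most polynomially in $L$. Hence $b_L\to0$, which completes (ii). ∎
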